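# Sharp Convergence Rates of Multi-Step Proximity Algorithms with Fixed Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be gained from previous iterates when $\varphi(x)+\psi(Bx)$ is minimized by a proximity algorithm with constant coefficients. The problems are convex and have a saddle point. The algorithms have arbitrary memory and scalar coefficients, and they use one product with $B$ and one with $B^\top$ per iteration. Our main result is an integral test. If $\epsilon(t)$ is nonincreasing and $t\epsilon(t)$ is nondecreasing, then some such algorithm has worst-case last-iterate residual $O(\epsilon(k))$ if and only if $\int_1^\infty dt/(t^2\epsilon(t))<\infty$. Thus unbounded memory improves the classical rate $k^{-1/2}$ to $(\log k)^{1+\eta}/k$ for every $\eta>0$, while $(\log k)/k$ is impossible. For problems with a unique saddle point and an error bound with constant $\gamma\le 1/2$, the best exponents of linear convergence are, up to absolute factors, the functions $\ell^{-1}\log(1+\ell^2\gamma^2)$, $\ell\geq2$. Each is attained by an $\ell$-step scheme without restarts. A second integral test describes the linear rates that are attainable when the coefficients follow a prescribed schedule.

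## 1 Introduction

This paper concerns the speed of multi-step methods for minimizing $\varphi(x)+\psi(Bx)$, where the convex functions $\varphi$ and $\psi$ are accessed through proximity operators. Total variation denoising and linear programming are standard examples. Li, Shen, Xu and Zhang [16] proposed for this problem a recursion with constant coefficients that uses the last $\ell$ iterates. They proved its convergence under a hypothesis called Condition-M. Their motivation was that additional steps should give a better algorithm, but they did not quantify the gain. We ask what the largest possible gain is.

Existing results suggest that it is small. The Chambolle–Pock algorithm [5] is a proximal point iteration [13], and its last-iterate residual is $O(k^{-1/2})$, as for all averaged iterations [3, 7]. This order is attained by the alternating direction method of multipliers, even after averaging the iterates [6]. For smooth monotone games, the same order is a lower bound for linear methods with constant coefficients and finite memory [12]. The optimal order $1/k$ is reached by Halpern's iteration, whose coefficients change at every step [17, 20, 23].

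The situation is similar under an error bound with constant $\gamma$. The Chambolle–Pock algorithm then converges linearly (see [15]), with worst-case exponent of order $\gamma^2$. On linear programs the optimal order $\gamma$ is obtained by restarting [1].

We prove three results for algorithms with scalar coefficients that use one product with $B$ and one with $B^\top$ per iteration. A saddle point is assumed to exist throughout.

First, the barrier $k^{-1/2}$ disappears when the memory is unbounded, and we find the barrier that replaces it. Let $\epsilon(t)$ be nonincreasing and $t\epsilon(t)$ nondecreasing. The worst-case rate $O(\epsilon(k))$ is attainable with constant coefficients if and only if
$$\int_1^\infty\frac{dt}{t^2\epsilon(t)}<\infty. \tag{1}$$
The algorithm that attains it applies the Chambolle–Pock step to a heavy-tailed average of past iterates.

Second, an $\ell$-step scheme with $\ell\approx1/\gamma$ attains the optimal linear exponent, of order $\gamma$, without restarts. For problems with a unique saddle point we find, up to absolute factors, every way in which the exponent of a single constant-coefficient algorithm can depend on $\gamma$. Such an algorithm can be optimal for only one order of magnitude of $\gamma$.

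Third, suppose that the coefficients may follow any schedule fixed in advance. A nondecreasing exponent $\delta(\gamma)$ is then attainable for all $\gamma$ at once, up to a constant factor, if and only if $\int_0\delta(\gamma)\gamma^{-2}d\gamma<\infty$. In particular, no schedule matches adaptive restarting.

Several ideas come from earlier work. Bounding distances between iterates by a random walk goes back to [3, 7]; see also [8]. Our walk is a variant of the Mineka coupling [18]. The smoothing effect of heavy-tailed averages on powers of a linear operator is studied in [9]. Our lower bounds are conservation laws in the spirit of Bode's integrals [4], and related restrictions on prescribed coefficients in smooth minimization appear in [2]. The third result is the closest to known work. Its necessity part belongs to the theory of fast decreasing polynomials [14], and its schedule follows the idea of [10, 19]. To our knowledge, the first two characterizations are new.

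The paper has nine sections. Section 2 describes the problems and the algorithms. Section 3 introduces our scheme, and Section 4 establishes its rates. Section 5 represents an arbitrary constant-coefficient algorithm by an analytic function. Sections 6, 7 and 8 prove the three characterizations, and Section 9 concludes.

## 2 The Optimization Problem and Two Classes of Algorithms

In this section we specify the problems, the measures of error and the algorithms. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

Let $\varphi$ and $\psi$ be proper lower semicontinuous convex functions on $\mathbb R^n$ and $\mathbb R^m$. Let $B$ be an $m\times n$ matrix, scaled so that $\|B\|_2\le1$. We study
$$\min\{\varphi(x)+\psi(Bx):x\in\mathbb R^n\}. \tag{2}$$
For $v=(x,y)$, set
$$A(v):=\big(\partial\varphi(x)+B^\top y\big)\times\big(\partial\psi^*(y)-Bx\big),\qquad \operatorname{res}(v):=\operatorname{dist}_2(0,A(v)).$$
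The set $Z:=A^{-1}(0)$ consists of the saddle points, and their first components solve (2). An *instance* is a problem with $Z\ne\emptyset$ together with a starting point $v^0$. We write $R:=\operatorname{dist}_2(v^0,Z)$.

The residual also controls the objective function when $\psi$ is $\Lambda$-Lipschitz. If $(g,h)\in A(v)$, then $g-B^\top y\in\partial\varphi(x)$ and $y\in\partial\psi(Bx+h)$. The two subgradient inequalities show that the objective error at $x$ is at most $(\|x-x_\star\|_2+2\Lambda)\operatorname{res}(v)$ for any solution $x_\star$.

For $\gamma\in(0,\frac12]$, let $\mathcal C_\gamma$ be the class of instances satisfying the error bound
$$\operatorname{res}(v)\ge\gamma\operatorname{dist}_2(v,Z)\quad\text{whenever }\|v-v^0\|_2\le3R. \tag{3}$$
Let $\mathcal U_\gamma$ be the subclass in which $Z$ is a single point. By [22], every piecewise linear-quadratic instance belongs to some $\mathcal C_\gamma$. This includes the anisotropic L1-TV model.

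**Definition 2.1** *In each iteration $k\ge1$, a* predetermined algorithm *runs through a fixed finite list of operations. The list consists of one product with $B$, one product with $B^\top$, and evaluations of $\operatorname{prox}_{\alpha\varphi}$ and $\operatorname{prox}_{\alpha\psi^*}$ with parameters $\alpha>0$. The results of $B^\top$ and $\operatorname{prox}_{\alpha\varphi}$ are called primal, and the others dual.*

*The arguments of $B$ and $\operatorname{prox}_{\alpha\varphi}$, and the output $x^k$, are linear combinations of $x^0$ and the primal results obtained so far. The other arguments and the output $y^k$ are linear combinations of $y^0$ and the dual results obtained so far. All coefficients and parameters are real numbers independent of the instance.*

*The algorithm is* stationary *if the parameters do not depend on $k$, and the coefficient with which a result of iteration $j$ is used in iteration $k$ depends on $j$ and $k$ only through $k-j$.*

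No sign or summability condition is imposed on the coefficients. The Chambolle–Pock algorithm and the two-step algorithms (61) and (65) of [16], with scalar step sizes, are stationary.

**Definition 2.2** *A* rate function *is a nonincreasing function $\epsilon:[1,\infty)\to(0,\infty)$ such that $t\epsilon(t)$ is nondecreasing. An algorithm* attains the rate $\epsilon$ *if there is a constant $C'$ such that $\operatorname{res}(v^k)\le C'R\,\epsilon(k)$ for all instances and all $k\ge1$.*

*An algorithm* attains the profile $\delta:(0,\frac12]\to(0,\infty)$ *on the classes $\mathcal C_\gamma$ if for each $\gamma$ there is a constant $C_\gamma$ such that*
$$\operatorname{dist}_2(v^k,Z)\le C_\gamma R\,e^{-\delta(\gamma)k}$$
*for all instances in $\mathcal C_\gamma$ and all $k$. The same terminology applies to the classes $\mathcal U_\gamma$.*

A profile describes one algorithm, which is not told the value of $\gamma$.

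## 3 Multi-Step Algorithms with Decreasing Weights

We introduce in this section the scheme behind all our upper bounds and prove two lemmas about it.

Let
$$M:=\begin{bmatrix}2I&-B^\top\\-B&2I\end{bmatrix},\qquad\|v\|:=\langle v,Mv\rangle^{1/2},$$
so that $\|v\|_2\le\|v\|\le\sqrt3\|v\|_2$. The Chambolle–Pock operator $T$ maps $w=(\bar x,\bar y)$ to $(x,y)$, where
$$x=\operatorname{prox}_{\varphi/2}\big(\bar x-\tfrac12B^\top\bar y\big),\qquad y=\operatorname{prox}_{\psi^*/2}\big(\bar y+\tfrac12B(2x-\bar x)\big).$$
These equations are equivalent to $M(w-Tw)\in A(Tw)$. Since $A$ is monotone, $T$ is nonexpansive for $\|\cdot\|$. Its set of fixed points is $Z$, and
$$\operatorname{res}(Tw)\le\sqrt3\,\|w-Tw\|. \tag{4}$$

We call weights $a_0\ge a_1\ge\dots\ge0$ *admissible* if $\sum a_i=1$ and $\sum ia_i\le\frac12$. Their tails are $Q(i):=\sum_{j\ge i}a_j$. Note that $a_0\ge\frac12$ and $\sum_{i\ge0}Q(i)\le\frac32$. With $v^k:=v^0$ for $k<0$, our scheme is
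$$w^k=\sum_{i\ge0}a_iv^{k-i},\qquad v^{k+1}=Tw^k,\qquad k\ge0. \tag{5}$$
It is stationary. It has the form of scheme (13) in [16] with $M_0=M$ and $M_{i+1}=a_iM$, except that we allow infinitely many terms. Condition-M requires all weights but the last to be equal. We shall instead put most of the weight on the newest iterate and spread the rest over many time scales.

By induction, $\|v^k-v_\star\|\le\|v^0-v_\star\|$ for all $v_\star\in Z$. Hence the iterates have diameter at most $2\sqrt3R$ and stay in the region specified in (3). With $u^k:=v^{k+1}-v^k$, we also have
$$v^{k+1}-w^k=\sum_{i\ge0}a_i(v^{k+1}-v^{k-i})=\sum_{i\ge0}Q(i)u^{k-i}. \tag{6}$$

For a bounded sequence $e$, define
$$L_k(e):=\sum_{i\ge0}Q(i)\|e^{k-i}\|^2,\qquad\Gamma_k(e):=\sum_{i\ge1}a_i\|e^k-e^{k-i}\|^2.$$

**Lemma 3.1** *If $e=u$, or if $e=v-v_\star$ with $v_\star\in Z$, then $L_{k+1}(e)\le L_k(e)-\frac12\Gamma_k(e)$ for all $k\ge0$.*

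Proof: In both cases $\|e^{k+1}\|\le\|\sum a_ie^{k-i}\|$. Therefore
$$L_k(e)-L_{k+1}(e)=\sum_i a_i\|e^{k-i}\|^2-\|e^{k+1}\|^2\ge\sum_{i<j}a_ia_j\|e^{k-i}-e^{k-j}\|^2.$$
The terms with $i=0$ add up to $a_0\Gamma_k(e)$. □

The next lemma is the source of the acceleration. In it, and wherever it is applied, sums over $D$ and $D'$ run through the powers of two $1,2,4,\dots$.

**Lemma 3.2** *Let $T$ be nonexpansive on a normed space, and let the weights be admissible. Suppose that $\{v^k:k\in\mathbb Z\}$ has diameter at most $\Delta$, is constant for sufficiently negative $k$, and satisfies (5) for $k\ge0$. Let $N$ be a power of two with $Q(N)>0$, and set $\tau_D:=\sum_{D'\le D}1/Q(D')$. Then, for all integers $h\ge N$ and $k\ge4h$,*
$$\|v^k-v^{k-1}\|\le\Delta\Big[\frac1{2N}+\sum_{D\le N}\frac1D\Big(\frac{3\tau_D^2}{h^2}+\tau_DQ(h)\Big)\Big]. \tag{7}$$

Proof: Set $d(k,D):=\|v^k-v^{k-D}\|/D$. For $k>D$, nonexpansiveness gives
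$$\|v^k-v^{k-D}\|\le\Big\|\sum_ia_ig_i\Big\|,\qquad g_i:=v^{k-1-i}-v^{k-1-i-D}.$$
Let $c_i:=a_{i+D}/2$ for $i\ge0$ and $c_i:=0$ for $i<0$. Since the weights are nonincreasing, $c_i+c_{i-D}\le a_i$. We regroup the sum as
$$\sum_i a_ig_i=\sum_i(a_i-c_i-c_{i-D})g_i+\sum_i c_i(g_i+g_{i+D}).$$
Because $g_i+g_{i+D}=v^{k-1-i}-v^{k-1-i-2D}$, we obtain
$$d(k,D)\le\sum_i(a_i-c_i-c_{i-D})\,d(k-1-i,D)+\sum_i2c_i\,d(k-1-i,2D). \tag{8}$$

The coefficients in (8) are nonnegative and add up to one. We regard them as the transition probabilities of a Markov chain on pairs $(k,D)$, and we call $k$ the index and $D$ the level. In one step the level doubles with probability $Q(D)$ and the index drops by $1+i$. The law of $i$ is $a_i+c_i-c_{i-D}$, and its tails are at most those of the weights. Hence the mean drop is at most $\frac32$, and $i\ge h$ has probability at most $Q(h)$.

Start the chain at $(k,1)$, and stop it when the level equals $2N$ or the index is at most $N$. This takes at most $k$ steps. If $D_*$ is the final level, then (8) gives
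$$d(k,1)\le\Delta\,\mathbb E[1/D_*].$$

Fix $D\le N$. If $D_*=D$, the steps taken from levels at most $D$ lower the index by at least $3h$. To estimate the probability of this event, ignore the stopping rule and run the chain until its level exceeds $D$. From any initial level, the expected number of steps is at most $\tau_D$. Hence the total drop is at least $h$ with probability at most $3\tau_D/(2h)$, and some step has $i\ge h$ with probability at most $\tau_DQ(h)$.

If no step has $i\ge h$, a total drop of at least $3h$ requires first a drop in $[h,2h)$ and then a further drop of at least $h$. The strong Markov property yields
$$\mathbb P(D_*=D)\le\Big(\frac{3\tau_D}{2h}\Big)^2+\tau_DQ(h).$$
Summing over the possible values of $D_*$ proves (7). □

## 4 Convergence Rates of the Proposed Scheme

We now choose the weights, first with unbounded memory and then with $\ell$ steps. In both cases $a_0$ is determined by $\sum a_i=1$.

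**Theorem 4.1** *Let $\epsilon$ be a rate function satisfying (1), and set*
$$a_i:=\frac{\kappa}{i^3\epsilon(i)}\quad(i\ge1),\qquad\frac1\kappa:=2\sum_{i\ge1}\frac1{i^2\epsilon(i)}.$$
*For every instance, the sequence generated by (5) converges to a point of $Z$, and*
$$\operatorname{res}(v^k)\le C\kappa^{-1}R\,\epsilon(k),\qquad k\ge1.$$

Proof: Put $p(t):=\kappa/(t\epsilon(t))$. Then $p$ is nonincreasing, $tp(t)$ is nondecreasing, $a_i=p(i)/i^2$, and $\sum p(i)/i=\frac12$. Thus the weights are admissible, $p\le\frac12$, and for all integers $j\ge1$,
$$\frac{p(j)}{2j}\le Q(j)\le\frac{2p(j)}j,\qquad p(j)\log(j+1)\le\frac12. \tag{9}$$

We first show that
$$\|v^k-v^{k-1}\|\le\frac{CR}{kp(k)},\qquad k\geq1. \tag{10}$$
For $k<4$ this follows from the bound on the diameter. For $k\ge4$ let $h:=\lfloor k/4\rfloor$. Since $hp(h)\ge kp(k)/8$, it suffices to prove the bound $CR/(hp(h))$, and we may assume that $hp(h)\ge1$.

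Let $N$ be the largest power of two not exceeding $hp(h)$. By (9), $\tau_D\le4D/p(h)$ for $D\le N$. The bracket in (7) is therefore at most
$$\frac1{2N}+\frac{96N}{h^2p(h)^2}+\frac{8(1+\log_2h)}h\le\frac C{hp(h)},$$
where the third term is estimated by the last inequality in (9). This proves (10).

It follows that, for every $i\geq0$,
$$\|v^{k+1}-v^{k-i}\|\le\frac{C(i+1)R}{(k+1)p(k+1)}.$$
For $i\le k/2$ we add the estimates (10), and for $i>k/2$ we use the diameter. The bound on the residual now follows from (4), (6) and $\sum(i+1)a_i\le\frac32$.

Finally, let $v_\star$ be the limit of a subsequence. It lies in $Z$ because the graph of $A$ is closed. Condition (1) forces $kp(k)\to\infty$ unless $\epsilon$ is bounded below. In that case the sequence $\epsilon(k)$ is comparable to a constant, so $Q(j)$ is comparable to $j^{-2}$, and (7) with $N$ fixed and $h\to\infty$ gives $\limsup\|u^k\|\le\Delta/(2N)$ for every $N$. Thus $u^k\to0$ in all cases, and (6) shows that the residuals tend to zero, as was needed for $v_\star\in Z$. By dominated convergence, $L_k(v-v_\star)\to0$ along the subsequence. This quantity is nonincreasing by Lemma 3.1 and dominates $\|v^k-v_\star\|^2$. Hence $v^k\to v_\star$. □

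The estimate of $\|w^k-Tw^k\|$ in this proof uses only nonexpansiveness. It therefore holds in every normed space, provided that $T$ has a fixed point.

For an integer $\ell\ge2$, we next choose
$$a_i:=\tfrac16\,\ell^{-1/3}i^{-5/3}\quad(1\le i<\ell),\qquad a_i:=0\quad(i\ge\ell). \tag{11}$$
These weights are admissible and make (5) an $\ell$-step scheme. Define
$$\delta_\ell(\gamma):=\frac1\ell\log(1+\ell^2\gamma^2).$$

**Theorem 4.2** *Consider scheme (5) with the weights (11).*

*(i) For every instance in $\mathcal C_\gamma$, the iterates converge to a point $v^\infty\in Z$, and*
$$\|v^k-v^\infty\|\le CR\exp\big(-ck\min\{1/\ell,\ \ell\gamma^2\}\big).$$

*(ii) The scheme attains the profile $c\,\delta_\ell$ on the classes $\mathcal U_\gamma$.*

Proof: For $D\le\ell/2$ we have $Q(D)\ge c\ell^{-1/3}D^{-2/3}$, and hence $\tau_D\le C\ell^{1/3}D^{2/3}$. Take $h=\ell$ in Lemma 3.2, and let $N$ be the largest power of two not exceeding $\ell/2$. Since $Q(\ell)=0$, the bracket in (7) is at most $C/\ell$.

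Fix $v_\star\in Z$. The radius $\rho_k:=\max_{0\le i<\ell}\|v^{k-i}-v_\star\|$ is nonincreasing in $k$. The iterates before this window do not affect the future, so we may replace them by $v_\star$ and apply the lemma starting from time $k$. Together with (4) and (6), this gives
$$\|v^j-v^{j-1}\|\le\frac{C\rho_k}\ell\quad(j\ge k+4\ell),\qquad\operatorname{res}(v^j)\le\frac{C\rho_k}\ell\quad(j\ge k+5\ell). \tag{12}$$

We first prove (i). Since $Q(i)\le\ell a_i$, every sequence $e$ satisfies
$$L_k(e)\le3\|e^k\|^2+2\ell\,\Gamma_k(e). \tag{13}$$
Consider the vector
$$\bar u:=\frac2{\ell(\ell-1)}\sum_{i=1}^{\ell-1}(v^k-v^{k-i})=\sum_{j=1}^{\ell-1}\frac{2(\ell-j)}{\ell(\ell-1)}\,u^{k-j}.$$
We have $a_i\ge1/(6\ell^2)$ for $i<\ell$. The first expression therefore gives $\|\bar u\|^2\le48\,\Gamma_k(v)/\ell$. The second is a convex combination, and it gives $\|u^k-\bar u\|^2\le12\ell\,\Gamma_k(u)$. With $\Theta_k:=\Gamma_k(v)+\ell^2\Gamma_k(u)$, inequality (13) yields
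$$L_k(u)\le C\Theta_k/\ell. \tag{14}$$

By (3), (4) and (6),
$$\operatorname{dist}(v^k,Z)\le\|u^k\|+C\gamma^{-1}\|v^{k+1}-w^k\|\le C\gamma^{-1}L_k(u)^{1/2}. \tag{15}$$
Set $\mathcal L_k:=\min_{v_\star\in Z}L_k(v-v_\star)+\ell^2L_k(u)$. Lemma 3.1 and (13)–(15) give
$$\mathcal L_{k+1}\le\mathcal L_k-\tfrac12\Theta_k,\qquad\mathcal L_k\le C\Big(\ell+\frac1{\ell\gamma^2}\Big)\Theta_k.$$
Hence each step multiplies $\mathcal L_k$ by at most $1-c\min\{1/\ell,\ell\gamma^2\}$. Moreover, $\mathcal L_{5\ell}\le CR^2$ by (12).

If $v_\star$ attains the minimum in $\mathcal L_k$, Lemma 3.1 gives $\|v^j-v_\star\|^2\le\mathcal L_k$ for all $j\ge k$. Thus the iterates converge to a point $v^\infty\in Z$, and $\|v^k-v^\infty\|\le2\mathcal L_k^{1/2}$. This proves (i) for $k\ge5\ell$. For smaller $k$ it follows from the bound on the diameter.

We next prove (ii). If $Z=\{v_\star\}$, then (3) and (12) give $\rho_{k+6\ell}\le C_1\rho_k/(\ell\gamma)$ with an absolute constant $C_1\ge2$. When $\ell\gamma\ge C_1^2$, the radius is multiplied by at most $(\ell\gamma)^{-1/2}$ every $6\ell$ steps, which gives the exponent $c\delta_\ell(\gamma)$. When $\ell\gamma<C_1^2$, the exponent in (i) is already at least $c\delta_\ell(\gamma)$. □

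In particular, the choice $\ell=\lceil1/\gamma\rceil$ reaches relative accuracy $\varepsilon$ on $\mathcal C_\gamma$ in $O(\gamma^{-1}\log(2/\varepsilon))$ iterations.

## 5 A Representation of Stationary Algorithms

In this section we describe the behavior of an arbitrary stationary algorithm on a family of scalar linear programs. All our lower bounds use only this family.

For $b\in(0,1]$ and $v_\star=(x_\star,y_\star)\in\mathbb R^2$, take
$$B=b,\qquad\varphi(x)=-by_\star x,\qquad\psi^*(y)=bx_\star y,\qquad v^0=0. \tag{16}$$
Then $Z=\{v_\star\}$ and $\operatorname{res}(v)=b\|v-v_\star\|_2$. The instance therefore belongs to $\mathcal U_\gamma$ for $\gamma\le\min\{b,\frac12\}$.

The proximity operators in (16) are translations. Let $\xi$ and $\eta$ be the formal generating series, in a variable $z$, of the arguments of $B$ and $B^\top$. Let $\hat x$ and $\hat y$ be those of the outputs. Eliminating the results of the proximity operators in their order of evaluation gives
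$$\begin{aligned}\xi&=b(f_1\eta+g_1y_\star),&\qquad\hat x&=b(f_3\eta+g_3y_\star),\\ \eta&=b(f_2\xi+g_2x_\star),&\hat y&=b(f_4\xi+g_4x_\star),\end{aligned} \tag{17}$$
where the real formal series $f_j$ and $g_j$ depend only on the algorithm. One of the two matrix products precedes the other in the list, so $f:=f_1f_2$ satisfies $f(0)=0$.

For $v_\star=(1,0)$, equations (17) give $\hat x=b^2f_3g_2/(1-b^2f)$. For this choice of $v_\star$, define
$$X_b:=(1-z)\hat x,\qquad H:=X_1,\qquad S:=\frac1{1-f},\qquad\omega(b):=\frac b{\sqrt{1-b^2}}.$$
Then $S(0)=1$, and for $b<1$,
$$(\omega(b)^2+S)X_b=\omega(b)^2H. \tag{18}$$

**Lemma 5.1** *Let $0<\gamma<1$. Suppose that $H\not\equiv0$ and that $X_b$ converges in the disc $|z|<\rho$ for all $b\in[\gamma,1]$. Then $S$ is analytic in this disc and takes no value in $(-\infty,-\omega(\gamma)^2]$.*

Proof: By (18), $S$ is meromorphic in the disc. If it is constant, it equals one. Otherwise it is an open mapping. If it had a pole or took a value in the stated ray, it would take uncountably many values $-\omega(b)^2$ with $b\in[\gamma,1)$. By (18), each of them is taken at a zero of $H$. But $H$ has only countably many zeros. □

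Suppose that $x^k\to1$ for every $b\in(0,1]$. By the lemma and the open mapping theorem, $S$ omits $(-\infty,0]$ in the unit disc. Hence $G:=S^{-1/2}$ has positive real part there and equals one at $z=0$.

From now on we write $z=e^{-s}$ and regard all these functions as functions of $s$. The Herglotz theorem [11] provides a positive measure $\mu$ on $(-\pi,\pi]$, of total mass two, such that
$$G(s)=\frac12\int\coth\frac{s+\mathrm i\theta}2\,d\mu(\theta)=\int\frac{d\mu(\theta)}{s+\mathrm i\theta}+O(1). \tag{19}$$
The second equality holds uniformly for $\operatorname{Re}s>0$ and $|s|\le1$. With $\omega=\omega(b)$, equation (18) becomes
$$X_b=H\,\frac{\omega^2G^2}{1+\omega^2G^2}. \tag{20}$$
The total mass of $\mu$ is the same for all algorithms. This is the conservation law behind the lower bounds of the next two sections.

**Lemma 5.2** *If a stationary algorithm attains a profile on the classes $\mathcal U_\gamma$, then $F(s):=S(s)/s^2$ is analytic at $s=0$. Moreover, $F(0)\ge\frac14$ and*
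$$|F(s)|\le CF(0)\frac{|s|^2}{(\operatorname{Re}s)^2}\qquad(\operatorname{Re}s>0,\ |s|\le1). \tag{21}$$

Proof: For $b\in[\frac12,1]$, the series $\hat x$ and $\hat y$ are meromorphic in a common disc of radius greater than one. Each has a simple pole at $z=1$ if the corresponding limit is nonzero, and is analytic there otherwise. At $z=1$ we have $X_b=H=1$. By (18), $S$ has a zero there, of some order $r\ge1$, and $f$ has a pole of order $r$.

The choices $v_\star=(1,0)$ and $v_\star=(0,1)$ in (17) show that $f_3g_2$ and $f_4g_1$ have poles of order $r+1$ at $z=1$. For the first choice we also have
$$\frac{\hat y}b=\frac{b^2U}{1-b^2f}+g_4,\qquad U:=f_4f_1g_2.$$
Subtracting these identities for two values $b\ne b'$ shows that $U/\big((1-b^2f)(1-b'^2f)\big)$ is analytic at $z=1$. Thus $U$ has a pole of order at most $2r$. By symmetry, the same holds for $U':=f_3f_2g_1$.

The product $UU'=f\cdot f_3g_2\cdot f_4g_1$ has a pole of order $3r+2$. Hence $3r+2\le4r$, that is, $r\ge2$. This proves that $F$ is analytic at $s=0$.

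By (19), $sG(s)\to\mu(\{0\})$ as $s\downarrow0$. Therefore $F(0)=\mu(\{0\})^{-2}\ge\frac14$. Keeping only this atom in the real part of (19) gives $|G(s)|\ge c\,\mu(\{0\})\operatorname{Re}s/|s|^2$, which is (21). □

## 6 An Integral Test for Sublinear Rates

We can now prove our main theorem. We use Kolmogorov's weak-type inequality [11] in the following form. For a finite positive measure $\mu'$ on $\mathbb R$ and for $\sigma,\lambda>0$,
$$\Big|\Big\{\nu\in\mathbb R:\Big|\int\frac{d\mu'(\theta)}{\sigma+\mathrm i\nu+\mathrm i\theta}\Big|>\lambda\Big\}\Big|\le\frac{C\mu'(\mathbb R)}\lambda. \tag{22}$$

**Theorem 6.1** *A rate function $\epsilon$ is attained by some stationary algorithm if and only if (1) holds.*

Proof: Sufficiency is Theorem 4.1. For necessity we may assume that $\epsilon(t)\to0$, since otherwise (1) is obvious.

Consider (16) with $v_\star=(1,0)$. After multiplying $\epsilon$ by a constant, we have $b|1-x^k|\le\epsilon(k)$ for all $b\in(0,1]$ and $k\ge1$. Thus (19) and (20) apply. Set
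$$E_b(s):=\sum_{k\ge0}(1-x^k)e^{-ks}=\frac{1-X_b(s)}{1-e^{-s}}.$$
Let $t\ge2$ and $\sigma:=1/t$. For a real number $\nu$, put $s_n:=n\sigma+\mathrm i\nu$, $n=1,2$. Since $k\epsilon(k)\le\max\{k,t\}\epsilon(t)$, we have
$$|E_b(s_1)-E_b(s_2)|\le\frac1b\sum_{k\ge1}\epsilon(k)\,\sigma k\,e^{-\sigma k}\le\frac{Ct\epsilon(t)}b. \tag{23}$$
The same inequality, applied to the series $E_1$, gives
$$|1-H(s_n)|\le C|s_n|\big(1+t\epsilon(t)\log t\big). \tag{24}$$

We divide the mass of $\mu$ among the scales $\nu_j:=2^{-j}$, $j\ge1$, by setting
$$q_j:=\nu_j^{1/2}+\int_{\theta\ne0}\min\Big\{\frac{|\theta|}{\nu_j},\frac{\nu_j}{|\theta|}\Big\}\,d\mu(\theta).$$
We also define
$$P_j:=\mu\big([-\nu_j/2,\nu_j/2]\big),\qquad t_j:=2^j\Big(1+\frac{P_j}{q_j}\Big).$$
Then $\sum q_j<\infty$ and $q_{j+1}\ge q_j/2$. Consequently $t_{j+1}\le4t_j$. Moreover, $t_j\to\infty$ and $\log t_j\le Cj$.

We claim that, for all large $j$,
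$$t_j\epsilon(t_j)\ge c/q_j. \tag{25}$$
The claim implies (1). Indeed, the intervals $[t_j,4t_j]$ with $j$ large cover a half-line, and the integral in (1) over such an interval is at most $\log4/(t_j\epsilon(t_j))\le Cq_j$.

To prove (25), we may suppose that $t_j\epsilon(t_j)\le1/q_j$, which is at most $\nu_j^{-1/2}$. We shall choose $t\in[2^j,t_j]$, $\nu\in[0,2\nu_j]$ and $\omega=\omega(b)$ such that
$$\omega\le C\nu_j/q_j,\qquad\omega t\ge c/q_j,\qquad|E_b(s_1)-E_b(s_2)|\ge t/8. \tag{26}$$
The first inequality gives $\omega\le C\nu_j^{1/2}$, so $b\ge\omega/2$ for large $j$. The third inequality and (23) then give $\epsilon(t)\ge c\omega$. By the second, $t_j\epsilon(t_j)\ge t\epsilon(t)\ge c/q_j$, as required.

For all $t$ and $\nu$ in the stated ranges, (24) shows that
$$H(s_n)=1+O(j\nu_j^{1/2})=1+o(1)\qquad(j\to\infty). \tag{27}$$
Let $K$ be a large absolute constant, to be fixed in the second case below.

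*Case 1: $P_j<Kq_j$.* Take $t=2^j$ and $\nu=0$. By (19), $|G(s_n)|\le CKq_j/\nu_j$. Choose $\omega=c\nu_j/(Kq_j)$, with $c$ so small that $\omega|G(s_n)|\le\frac1{10}$. By (20) and (27), $|X_b(s_n)|\le\frac1{40}$ for large $j$. Hence $|E_b(s_1)|\ge0.9\,t$ and $|E_b(s_2)|\le0.6\,t$, and (26) holds.

*Case 2: $P_j\ge Kq_j$.* Take
$$\sigma:=\sqrt K\,\nu_jq_j/P_j\le\nu_j/\sqrt K,$$
so that $t=1/\sigma$ lies in $[2^j,t_j]$. For $\nu\in[\nu_j,2\nu_j]$, split the last integral in (19) at $s=s_n$ into three parts.

- The part with $|\theta|\le\nu_j/2$ differs from $P_j/s_n$ by at most $2q_j/\nu_j$.
- The part with $|\theta|>4\nu_j$ has modulus at most $2q_j/\nu_j$.
- The remaining part of $\mu$ has mass at most $4q_j$. By (22), we can choose $\nu\in[\nu_j,2\nu_j]$ so that its contribution has modulus at most $Cq_j/\nu_j$ for both $n=1$ and $n=2$.

For this $\nu$ we have $G(s_n)=P_j/s_n+O(q_j/\nu_j)$, with a constant independent of $K$. Put $\omega:=\nu/P_j$ and $\rho:=\sigma/\nu\le K^{-1/2}$. The first two inequalities in (26) hold. Since $q_j/P_j\le2\rho K^{-1/2}$,
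$$\omega G(s_n)=\frac1{\mathrm i+n\rho}+O(\rho K^{-1/2})=-\mathrm i+n\rho\big(1+O(K^{-1/2})\big).$$
Therefore
$$1+\omega^2G(s_n)^2=-2\mathrm in\rho\big(1+O(K^{-1/2})\big).$$

By (20), $1-X_b=1-H+H/(1+\omega^2G^2)$. Also $1-e^{-s_n}=\mathrm i\nu\big(1+O(K^{-1/2})+o(1)\big)$. Using (27), we conclude that
$$E_b(s_n)=\frac t{2n}\big(1+O(K^{-1/2})+o(1)\big).$$
The last inequality in (26) follows when $K$ is fixed sufficiently large and $j$ is large. □

For example, the rate $(2+\log t)^\alpha/t$ with $0\le\alpha\le2$ is attainable exactly when $\alpha>1$. The proof of necessity uses only the constraint violation $|bx^k-b|$ of the primal output.

## 7 Linear Rates of Stationary Algorithms

We show in this section that the profiles of Theorem 4.2 are, up to an absolute factor, the best that a stationary algorithm can attain. The main step compares the exponents at two values of $\gamma$.

**Lemma 7.1** *If a stationary algorithm attains the profile $\delta$ on the classes $\mathcal U_\gamma$, then for all $\gamma,\gamma_1\in(0,\frac12]$,*
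$$\delta(\gamma)\le3\gamma,\qquad\delta(\gamma)\,\delta(\gamma_1)\le C\gamma^2\log\frac{15\gamma_1}{\delta(\gamma_1)}. \tag{28}$$

Proof: Write $\delta_1:=\delta(\gamma_1)$ and $\omega_1:=\omega(\gamma_1)$. By Lemma 5.1, the function $W:=(S+\omega_1^2)^{1/2}$ has positive real part for $|z|<e^{\delta_1}$. It equals $(1+\omega_1^2)^{1/2}$ at $z=0$ and $\omega_1$ at $z=1$. Harnack's inequality gives $\tanh(\delta_1/2)\le\gamma_1$, which implies the first assertion.

As a function of $s$, $W$ has positive real part for $|s|<\delta_1$ and equals $\omega_1$ at the center. Hence $|W|\le3\omega_1$ and $|S|\le10\omega_1^2$ for $|s|\le\delta_1/2$. By the maximum principle and Lemma 5.2,
$$|F(s)|\le e^{2\Lambda}F(0)\quad(|s|\le\delta_1/2),\qquad\text{where }\Lambda:=\log\frac{15\gamma_1}{\delta_1}>1.$$

Put $\varrho:=\delta_1/(16\Lambda)$, and consider
$$\widetilde F(s):=\frac{\varrho^2F(s)}{F(0)(s-2\varrho)^2}$$
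on the half-disc $\{\operatorname{Re}s<\varrho,\ |s-\varrho|<\delta_1/4\}$. On the diameter we have $|s-2\varrho|=|s|$, so (21) gives $|\widetilde F|\le C$. On the arc we have $|\widetilde F|\le e^{2\Lambda}$. At points with $|s|<\varrho$, the harmonic measure of the arc is at most $C\varrho/\delta_1\le C/\Lambda$. Since $\log|\widetilde F|$ is subharmonic, it follows that
$$|F(s)|\le CF(0)\qquad(|s|<\varrho).$$

Let $\beta:=F(0)^{1/2}\ge\frac12$. By Cauchy's estimate, $F$ has an analytic square root on $|s|\le c\varrho$, and there
$$s\sqrt{F(s)}=\beta s\big(1+O(|s|/\varrho)\big).$$
Let $\omega=\omega(\gamma)$, and suppose first that $\gamma/\varrho$ is smaller than a suitable absolute constant. Rouché's theorem on the circle $|s|=2\omega/\beta$ gives a solution of $s\sqrt{F(s)}=\mathrm i\omega$ inside that circle. This solution satisfies $s=\mathrm i\omega/\beta+O(\omega^2/\varrho)$ and $S(s)=-\omega^2$.

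By Lemma 5.1, its real part is at most $-\delta(\gamma)$. Thus $\delta(\gamma)\le C\gamma^2/\varrho$. For the remaining values of $\gamma$, the same bound follows from $\delta(\gamma)\le3\gamma$. This proves (28). □

**Theorem 7.2** *If a stationary algorithm attains the profile $\delta$ on the classes $\mathcal U_\gamma$, then there is an integer $\ell\ge2$ such that*
$$\delta(\gamma)\le\frac C\ell\log(1+\ell^2\gamma^2)\qquad\text{for all }\gamma\in(0,\tfrac12].$$
*Conversely, for every integer $\ell\ge2$, a stationary $\ell$-step scheme attains the profile $c\,\ell^{-1}\log(1+\ell^2\gamma^2)$ on these classes.*

Proof: The converse is Theorem 4.2(ii). For the first assertion, let $\lambda:=\sup_\gamma\delta(\gamma)/\gamma^2$, which is finite by (28). If $\lambda\le2$, take $\ell=2$. Otherwise take $\ell=\lceil\lambda\rceil$. The definition of $\lambda$ and (28) give, for every $\gamma$,
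$$\ell\delta(\gamma)\le\ell^2\gamma^2,\qquad\ell\delta(\gamma)\le C\log\frac{15\ell\gamma}{\ell\delta(\gamma)}.$$
The first inequality proves the assertion when $\ell\gamma\le1$. When $\ell\gamma>1$, the second gives $\ell\delta(\gamma)\le\max\{1,C\log(15\ell\gamma)\}$, which is at most $C\log(1+\ell^2\gamma^2)$. □

The ratio $\delta_\ell(\gamma)/\gamma$ tends to zero both as $\ell\gamma\to0$ and as $\ell\gamma\to\infty$. Hence a stationary algorithm whose exponent is of optimal order at $\gamma_0$ has $\ell$ of order $1/\gamma_0$. Its worst-case exponent on the well-conditioned class $\mathcal U_{1/2}$ is then only $O(\gamma_0\log(1/\gamma_0))$.

## 8 Linear Rates of Predetermined Algorithms

We finally allow the coefficients to change with the iteration. An algorithm can then share its time among many values of $\ell$, but another integral test limits the result.

**Theorem 8.1** *Let $\delta:(0,\frac12]\to(0,\infty)$ be nondecreasing. Some positive multiple of $\delta$ is attained on the classes $\mathcal C_\gamma$ by a predetermined algorithm if and only if*
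$$\int_0^{1/2}\frac{\delta(\gamma)}{\gamma^2}\,d\gamma<\infty. \tag{29}$$
*If $\delta$ itself is attained, even just on the classes $\mathcal U_\gamma$, then the integral is at most $\pi$.*

Proof: Suppose that $\delta$ is attained, and consider (16) with $v_\star=(1,0)$. By induction, after $j$ products with $B^\top$ the primal results are even polynomials in $b$, of degree at most $2j$, that vanish at zero. The dual results are odd polynomials of degree at most $2j+1$. Thus $1-x^k=p_k(b^2)$, where $\deg p_k\le k$ and $p_k(0)=1$.

Fix $\gamma<\frac12$, and let $g$ be the Green function of the complement of $[\gamma^2,1]$ with pole at infinity [21]. Then $g(0)=\log\frac{1+\gamma}{1-\gamma}$. In the variable $b$, the harmonic measure at zero is
$$d\chi(b)=\frac{2\gamma\,db}{\pi b\sqrt{(b^2-\gamma^2)(1-b^2)}}\ge\frac{2\gamma\,db}{\pi b^2},\qquad\gamma<b<1.$$
The function $\log|p_k|-kg$ is subharmonic, so
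$$-g(0)\le\int\frac1k\log|p_k(b^2)|\,d\chi(b).$$
The integrand is at most $k^{-1}\log C_\gamma$, and for $b\le\frac12$ its upper limit is at most $-\delta(b)$. Fatou's lemma gives
$$\frac{2\gamma}\pi\int_\gamma^{1/2}\frac{\delta(b)}{b^2}\,db\le\log\frac{1+\gamma}{1-\gamma}.$$
Dividing by $\gamma$ and letting $\gamma\to0$ yields the bound $\pi$.

Conversely, suppose that (29) holds. For $j\ge2$, an *epoch of type $j$* runs scheme (5) from the current point, with the weights (11) for $\ell=2^j$, for $C_22^j$ iterations. During an epoch, the distance to each point of $Z$ stays at most its initial value. Hence all iterates remain in the region specified in (3).

The proof of Theorem 4.2(i) uses the error bound only at the iterates. For a sufficiently large absolute integer $C_2$, an epoch of type $j$ therefore divides the distance to $Z$ by at least $e$ whenever $\gamma\ge2^{-j}$.

Set $d_j:=\delta(2^{1-j})$. By (29), $\Sigma:=C_2\sum_{j\ge2}2^jd_j$ is finite. For each integer $n\ge1$, give the $n$-th epoch of type $j$ the label $n/d_j$, and run the epochs in order of increasing labels. Those with label at most $t$ take at most $t\Sigma$ iterations in total. After $k$ iterations, at least $\lfloor kd_j/\Sigma\rfloor$ epochs of type $j$ are therefore complete. Choosing $j$ with $2^{-j}\le\gamma\le2^{1-j}$, we obtain
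$$\operatorname{dist}_2(v^k,Z)\le CR\,e^{-k\delta(\gamma)/\Sigma}.\qquad\Box$$

Thus a fixed schedule can attain an exponent of order $\gamma/\log^{1+\eta}(1/\gamma)$, for any $\eta>0$, without knowing $\gamma$. No fixed schedule attains the order $\gamma/\log(1/\gamma)$, even on the linear programs (16). Restart rules that examine the iterates reach the order $\gamma$ on such problems [1].

## 9 Conclusions

Previous iterates do accelerate proximity algorithms, as was expected in [16], when they are weighted unequally. For the algorithms of Definition 2.1 we have found the extent of this acceleration. Constant coefficients attain exactly the rate functions that satisfy (1). Under an error bound and uniqueness of the saddle point, their best profiles are the functions $\delta_\ell$, up to absolute factors. Prescribed variable coefficients attain, up to a constant factor, exactly the nondecreasing profiles that satisfy (29).

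These results count iterations and do not account for storage, which grows with $k$ in Theorem 4.1. Our lower bounds do not cover stationary methods with several products with $B$ per iteration, or methods with preconditioners adapted to the instance.
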